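# Inventing Rules of Thumb: Dynamic Programming, Present Bias, and Hand-to-Mouth Consumption

Claude

*Autonomous unpublished manuscript*

*This paper adds the invention of rules to bucket brigade learning in finite dynamic decision problems. Ideas are rare, get a brief trial, and replace old rules if they gain strength. We characterize the long run with probability one. If all transitions have positive probability and any behavior can be attached to any single cue, limit behavior solves Bellman's equation with one change: future surprises are weighted by whether today's cue recurs, rather than discounted. Optimal behavior is then learned, whatever inferior actions are added, if and only if the cues reveal the value function. Rules tied to single exogenous cues yield present bias over dated rewards, and hand-to-mouth consumption when savings earn no interest and may be lost. (JEL C61, D83, D91, E21)*

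A common defense of dynamic programming as a description of behavior is that people who act badly will in time stumble on something better and keep it. Martin Lettau and Harald Uhlig (1999) found a gap in the second half of this argument. Their agent ranks rules of thumb by a strength which averages past experience. A bad rule that applies only in good states can then outrank the optimal rule forever. They call this the good state bias.

The first half of the argument is absent from their model, because the list of rules is fixed by the modeler. They set aside the rule generation of John H. Holland's (1986) classifier systems as too hard to analyze, while noting that it raises deep questions. It does. If invention removes the bias, the defense of dynamic programming stands. If it does not, the theory should say which mistakes survive, without having them supplied in advance.

This paper answers both questions in a model of invention (Section IV). Rules are triggered by *cues*, the distinctions among states which the agent uses to decide which rule applies. Now and then a new rule occurs to him. It starts with just enough strength to win where it applies, and it is scored by the same accounting as every other rule. If it builds a lead, it replaces the old rules on its domain. We assume that ideas come one at a time, that strengths settle between ideas, and that a trial ends before strengths have moved far.

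We show that the agent ends up, with probability one, in a closed class of an explicit finite graph of rule systems (Theorem 1). Two further results assume that all transition probabilities are positive and that any rule for a single cue can occur to him. Wherever he comes to rest, his behavior satisfies the optimality condition of dynamic programming with one substitution. A surprise $j$ periods ahead gets weight one if today's cue is present again and weight zero if it is not, in place of the weight $\beta^j$ (Theorem 2). If the cues reveal the value function, he learns an optimal decision function from any starting point. If they do not, finitely many strictly inferior actions can be added so that he never settles on one (Theorem 3).

The predictions are sharpest when each new rule is tied to one exogenous cue. The agent's own discount factor then has no effect on which systems can persist. In choices among dated rewards he comes to discount by the probability that the present cue recurs. This gives present bias, with quasi-hyperbolic and nearly hyperbolic discounting as simple cases (Section VI). In a savings problem with no interest and some risk of loss, he comes to consume his income, like the rule-of-thumb consumers of John Y. Campbell and N. Gregory Mankiw (1990), even if he starts with the optimal rule (Section I). We also prove the conjecture on the good state bias that Lettau and Uhlig left open.

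Classifier systems that generate rules have been studied mainly by simulation, as in Ramon Marimon et al. (1990). The closest theory keeps the agent's categories fixed. Philippe Jehiel and Dov Samet (2007) define an equilibrium for coarse valuations. Jehiel and Aviman Satpathy (2026) study how such valuations are learned in static problems, and Satpathy (2026) does so in Markov decision problems. Satpathy shows that the benefit of an action may enter the record of another, and that subsidized consecutive trials can overturn an equilibrium that survives isolated ones. In our model the agent chooses both the domains and the contents of his rules, and sustained trials shape the limit condition itself. Brandon Kaplowitz (2026) obtains high propensities to consume in simulations of a reinforcement learner.

Several ingredients are borrowed. Eric B. Baum (1999) argues that free entry of rules drives bids toward true values, which is the idea behind the positive half of Theorem 3. Lihong Li et al. (2006) study when merging states preserves optimal behavior. Search by sustained trials appears in Theodore J. Perkins (2002) and Jason R. Marden et al. (2009), and closed classes of an improvement graph in Michel Goemans et al. (2005). The neglect of effects on other alternatives is the melioration of Richard J. Herrnstein and Drazen Prelec (1991). That turnover in office produces present bias is known in political economy (see Mark Aguiar and Manuel Amador, 2011). There the partisan preferences are assumed. Here they are derived from the bookkeeping of a single learner.

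## I. Why a Patient Consumer May Stop Saving

We begin with an application and leave the formal definitions to Sections II and IV. The agent holds a *system* of rules, exactly one of which applies in each state. Each time a rule is used, it is credited with current utility plus the discounted strength of the rule used next. A new rule survives if these credits raise its strength.

### A. Rules Triggered by Income

Income $y>0$ follows a finite Markov chain with transition probabilities $P_{yy'}>0$. Wealth $w$ and savings $a$ lie on finite nonnegative grids containing zero. The agent consumes $c=w+y-a$, and an attempt to save more than $w+y$ counts as saving nothing. Utility $u(c)$ is strictly increasing and strictly concave on $[0,\infty)$.

Next period's wealth is drawn independently of next period's income, from a distribution that depends only on $a$. It has mean at most $a$, and it is zero with some positive probability, however small. The cues are the income levels. Thus income determines which rule is in charge, but that rule may make savings depend on wealth in any way.

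Suppose, for example, that $u(c)=\sqrt c$, that income is 1 or 9 with equal probability each period, and that savings are lost with probability 0.01. An agent with high income and no wealth gives up 0.17 in utility by saving one unit. Spending it next period returns 0.29 in expectation, so a patient agent should save. But only 0.08 of that return arrives in a period of high income. The rest is credited to the rule for low income, and it benefits the saving rule and its rivals for the high-income state equally.

Call a decision function *hand-to-mouth* if it saves nothing at zero wealth. In its stationary distribution, wealth is zero and $c=y$.

**PROPOSITION 1:** *Let the agent in this savings problem learn as in Section IV, and let the rules that can occur to him be all those which apply at a single income level. For every $\beta\in(0,1)$ and every initial system, with probability one he eventually keeps one system forever, and that system is hand-to-mouth.*

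No bad rule has been singled out here. Every way of behaving at each income level can occur to the agent, including the optimal way.

With interest we have a weaker result. If the mean of next period's wealth is at most $Ra$, and $RP_{yy}\le1$ for all $y$, the system with one spend-everything rule per income level is still stable in the sense of Section V. We do not claim that it is then the only outcome. The values $R=1.02$ and $P_{yy}=0.964$ in the first calibration of Lettau and Uhlig satisfy this inequality.

### B. Resolutions and Relapses

Return to the case without interest, and let the agent also think of a complete plan, that is, a rule which applies at every income. Such a rule collects the whole return on its savings. Write $Z^0(y)=E[\sum_{j\ge0}\beta^ju(y_j)\mid y_0=y]$ for the value of consuming one's income forever.

**PROPOSITION 2:** *In the setting of Proposition 1, suppose that a complete plan $r$ can also occur to the agent at every system, and that its stationary average utility $g$ exceeds $(1-\beta)\max_yZ^0(y)$. With probability one he never settles. He holds $r$ at a positive limiting fraction of the dates at which ideas arrive, and a hand-to-mouth system at another positive fraction.*

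If $g$ exceeds the average utility of income, the condition holds for all $\beta$ near one. In the example, saving one unit whenever income is high gives $g\approx2.059$, and $\beta\ge0.95$ suffices. The agent adopts the plan, invents exceptions until he lives from hand to mouth, and later adopts the plan again.

## II. The Decision Problem

There are finite sets $S$ of states and $\mathcal A$ of actions. Action $a$ in state $s$ yields utility $u(s,a)$, and the next state is drawn from $\pi_{s,a}$. Utility is discounted by $\beta\in(0,1)$. We write $\pi_{s,a}f$ for the expectation of a function $f$ under $\pi_{s,a}$.

The states are partitioned into *cues*, and $y_t$ is the cue containing $s_t$. A decision function $h:S\to\mathcal A$ has a transition matrix $\Pi_h$. We assume throughout that each decision function the agent can come to use has a unique invariant distribution $\mu_h$, and that $\mu_h$ gives positive probability to every cue. The problem has *full support* if $\pi_{s,a}(s')>0$ for all $s,a,s'$. This stronger assumption is the one Lettau and Uhlig make, and we say so when we need it.

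Expectations for the stationary chain under $h$ are written $E_h$, with $s$ and $s'$ denoting consecutive states. Expectations when the agent starts in $s$, takes $a$, and then follows $h$ are written $E_{s,a,h}$.

## III. The Dynamic Programming Benchmark

Let $v^*$ be the value function, and let
$$\Delta(s,a)=v^*(s)-u(s,a)-\beta\pi_{s,a}v^*\ge0$$
be the loss from taking $a$ in $s$. A decision function is *optimal* if $\Delta(s,h(s))=0$ for all $s$.

Let $Z:S\to\mathbb R$ be any assessment of the states. The *surprise* at date $t$ is
$$\delta^Z_t=u(s_t,a_t)+\beta Z(s_{t+1})-Z(s_t).$$
With $e=Z-v^*$, its conditional mean is

$$(1)\qquad E[\delta^Z_t\mid s_t=s,\,a_t=a]=-\Delta(s,a)+\beta\pi_{s,a}e-e(s).$$

The discounted sum of surprises telescopes to discounted utility less $Z(s_0)$. By the policy improvement theorem (Ronald A. Howard, 1960), $h$ is therefore optimal if and only if

$$(2)\qquad h(s)\in\arg\max_a\sum_{j\ge0}E_{s,a,h}\big[\beta^j\,\delta^Z_j\big]\quad\text{for all }s.$$

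This holds for every $Z$. A crude assessment does no harm as long as its errors are weighted correctly.

## IV. Learning and Inventing Rules of Thumb

A *rule* is a map $r:D\to\mathcal A$ whose domain $D$ is a nonempty union of cues. A *system* $\sigma$ is a set of rules whose domains partition $S$. It defines a decision function $h_\sigma$, and we call $\sigma$ optimal if $h_\sigma$ is. The system $\sigma\oplus r$ consists of $r$ and of the rules of $\sigma$ restricted to $S\setminus D$, with empty rules removed.

Each rule carries a strength, and the initial strengths are arbitrary. The rule used at date $t$ has its strength $z$ updated by the bucket brigade,

$$(3)\qquad z\ \longmapsto\ z+\gamma_{t+1}\big(u(s_t,a_t)+\beta z'-z\big),$$

where $z'$ is the strength of the rule that applies at $s_{t+1}$. This is equation (13) of Lettau and Uhlig. The gains $\gamma_t\in(0,1]$ are nonincreasing, with $\sum_t\gamma_t^\alpha<\infty$ for some $\alpha\ge2$.

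Ideas arrive at fixed dates $t_1<t_2<\cdots$. Trial $n$ lasts at most $L_n<t_{n+1}-t_n$ periods. Let
$$\Gamma_n=\sum_{t=t_n+1}^{t_n+L_n}\gamma_t,\qquad T_n=\sum_{t=t_{n-1}+L_{n-1}+1}^{t_n}\gamma_t$$
be the total gain during trial $n$ and during the quiet spell before it. Fix allowances $b_n\ge0$ and margins $\epsilon_n>0$. Write $\sigma_n$ for the system held when idea $n$ arrives. The trial has four steps.

1. A rule $r$ with domain $D$ is drawn from a distribution $q(\cdot\mid\sigma_n)$, independently of all else. Its starting strength $\zeta$ is the largest strength among the rules whose domains meet $D$.
2. The agent follows $\sigma_n\oplus r$ and updates by (3).
3. If the strength of $r$ falls below $\zeta-b_n\gamma_{t_n}$, it is dropped at once.
4. If $r$ is still in place at date $t_n+L_n$ and its strength is at least $\zeta+\epsilon_n\Gamma_n$, then $\sigma_{n+1}=\sigma_n\oplus r$. Otherwise it is dropped.

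When $r$ is dropped, the rules of $\sigma_n$ regain their domains and keep their current strengths.

As in Lettau and Uhlig, a rule must be the strongest to take over a state. The difference is that the contest is settled by the trial. A displaced rule returns only if it is invented again.

We require

$$(4)\qquad T_n\to\infty,\qquad\Gamma_n\to0,\qquad\frac{\Gamma_n}{\gamma_{t_n}\log n}\to\infty.$$

In words, ideas are rare, and a trial moves strengths little but may last many periods. The margin must vanish slowly: $\epsilon_n\to0$ and $\epsilon_n/\eta_n\to\infty$, where
$$\eta_n=T_n^{-1}+\gamma_{t_{n-1}}^{1/6}+\Gamma_n+(\gamma_{t_n}\log n/\Gamma_n)^{1/2}.$$
Finally, we require $b_n\to\infty$ unless the problem has full support, in which case any allowances will do.

None of this requires knowledge of the decision problem. One admissible choice is $\gamma_t=t^{-1/2}$, $t_n=n^3$, $L_n=n$, $b_n=\sqrt n$, and $\epsilon_n=1/\log(n+1)$. Each trial is vanishingly short relative to the quiet spell after it, since the ratio of their lengths is at most $\Gamma_n/T_{n+1}$.

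A rule is *conceivable* at $\sigma$ if $q(r\mid\sigma)>0$. Since $q$ may depend on the current rules, it can describe their mutation or recombination. Invention *reaches every cue* if all rules whose domain is a single cue are conceivable at every system. It is *narrow* if exactly these rules are conceivable.

## V. Long-Run Behavior

The *limit strength* $Z_\sigma$ of a system is the function on $S$ that is constant on each domain of $\sigma$ and satisfies

$$(5)\qquad E_{h_\sigma}\big[\mathbf 1_D(s)\,\delta^{Z_\sigma}\big]=0\quad\text{for each domain }D\text{ of }\sigma.$$

These equations have the form $z=\bar u+\beta Bz$ with $B$ a stochastic matrix, so the solution is unique. They are the equations that Lettau and Uhlig derive for the active rules.

Consider a new rule $r$ with domain $D$, and let $h'=h_{\sigma\oplus r}$. Let $\tilde Z$ equal $\max_DZ_\sigma$ on $D$ and $Z_\sigma$ elsewhere. The *profit* of $r$ is

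$$(6)\qquad p(\sigma,r)=E_{h'}\big[\mathbf 1_D(s)\,\delta^{\tilde Z}\big].$$

The states are weighted as they would be if $r$ were used for good, but the strengths are those at its arrival. Note that the profit depends on $\sigma$ only through $h_\sigma$ and $Z_\sigma$.

Draw an arrow from $\sigma$ to $\sigma\oplus r$ whenever $r$ is conceivable and $p(\sigma,r)>0$. A *sink* is a nonempty set of systems that no arrow leaves, and within which arrows lead from any system to any other. A system is *stable* if no arrow starts at it. Rules already in $\sigma$ have zero profit, so the stable systems are the sinks with one element.

**THEOREM 1:** *Under the assumptions of Sections II and IV:*

*(a) With probability one, the systems that occur infinitely often in $(\sigma_n)$ form a sink, and the strengths on the arrival of idea $n$ differ from $Z_{\sigma_n}$ by an amount tending to zero.*

*(b) If $\sigma_n$ is stable, the conditional probability that it is kept forever tends to one as $n\to\infty$.*

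*(c) If $b_n\to\infty$, the frequencies of the systems in $(\sigma_n)$ converge with probability one. Their limit is the invariant distribution on that sink of the chain which draws $r$ from $q(\cdot\mid\sigma)$ and adopts it if and only if $p(\sigma,r)>0$.*

All proofs are in the Appendix. With full support, the theorem allows $b_n=0$, so that a new rule is dropped the first time it falls behind. Its long-run profit still decides whether it can take hold. A profitable rule has a chance bounded away from zero of never falling behind, and the agent has infinitely many ideas.

We now describe the stable systems. For a decision function $h$, let $Z_h$ be the limit strength of the system that follows $h$ with one rule per cue.

**THEOREM 2:** *Suppose the problem has full support and invention reaches every cue. If $\sigma$ is stable and $h=h_\sigma$, then $Z_\sigma=Z_h$ and*

$$(7)\qquad h(s)\in\arg\max_a\sum_{j\ge0}E_{s,a,h}\big[\mathbf 1\{y_j=y_0\}\,\delta^{Z_h}_j\big]\quad\text{for all }s,$$

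*where the series converges. If invention is narrow, then conversely every $h$ satisfying (7) is the decision function of a stable system.*

The equality $Z_\sigma=Z_h$ is the work of the good state bias. If one cue in a rule's domain earns more than the domain as a whole, a copy of the rule restricted to that cue is profitable. The system keeps splitting until each cue is assessed on its own record.

Conditions (2) and (7) differ only in the weight on future surprises. Consequences that show up in tomorrow's cue enter through $\beta Z_h(s_1)$. The remaining consequences count only when they fall on the cue at which the action was taken. The next two results say when this difference matters. Call an added action *inferior* if its transition probabilities are positive and $\Delta(s,a)>0$ in every state. Adding such actions changes neither $v^*$ nor the optimal decision functions.

**PROPOSITION 3:** *Suppose the problem has full support.*

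*(a) If $Z_\sigma\ge v^*$, then $Z_\sigma=v^*$, the system is optimal, and no rule at all is profitable against it.*

*(b) Finitely many inferior actions can be added so that the following holds. Against every optimal system with $Z_\sigma\ne v^*$, there is a profitable rule which has the same domain as one of its rules and prescribes an inferior action in some state.*

**THEOREM 3:** *Suppose the problem has full support.*

*(a) Let $v^*$ be constant on each cue. If invention reaches every cue, then from any initial system the agent settles with probability one on an optimal system with $Z_\sigma=v^*$.*

*(b) Let $v^*$ vary within some cue. Then finitely many inferior actions can be added so that, if invention reaches every cue in the enlarged problem, no optimal system is stable, and with probability one infinitely many of the $\sigma_n$ are suboptimal.*

Lettau and Uhlig argued from an example that correcting their bias takes a solution of the dynamic program. Proposition 3 gives that view an exact form for inventive agents: optimal behavior withstands all inferior actions only when the strengths are the value function. This does not depend on the cues being coarse. Suppose the agent can choose any domains and can revise the actions of any rule, but can hold only $K$ rules. If $v^*$ takes more than $K$ values, no optimal system is stable in the enlarged problem.

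## VI. Special Cases and Further Results

### A. Some Benchmarks

1. Suppose there is one cue and invention is narrow. The limit strength is $g(h)/(1-\beta)$, where $g(h)$ is stationary average utility, and profit is $g(h')-g(h)$. The agent settles on a maximizer of average utility.

2. Suppose each state is a cue. With full support and invention that reaches every cue, Theorem 3(a) applies to every problem.

3. Call the cues *exogenous* if the next cue is drawn from an irreducible matrix $P$ given the current cue, whatever the state and action. Let $\nu$ be the invariant distribution of $P$, and let $U_y(h)=E_h[u(s,h(s))\mid s\in y]$. If $Z_\sigma=Z_h$ and $r$ has domain $y$, the terms in (6) that involve strengths are the same under $h$ and $h'$. Subtracting (5) for $Z_h$ gives

$$(8)\qquad p(\sigma,r)=\nu_y\,[U_y(h')-U_y(h)].$$

The cues thus play a game in which each is paid the average utility of its own periods. The discount factor has dropped out.

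4. Let $s=(x,y)$, where $y$ is an exogenous cue that moves independently of $x$ and affects neither utility nor the transitions of $x$. Assume full support and narrow invention, and suppose $(P^j)_{yy}=d(j)$ for all $y$. If $h$ depends on $x$ alone, then $Z_h=g(h)/(1-\beta)$ and (7) becomes
$$h(x)\in\arg\max_a\sum_{j\ge0}d(j)\big(E_{x,a,h}[u(x_j,a_j)]-g(h)\big).$$
Among such decision functions, the stable ones are exactly the consistent plans of Robert H. Strotz (1955) for the discount function $d$. Comparing with case 1, an irrelevant cue is enough to turn the condition for maximal average utility into that of a sophisticated time-inconsistent planner.

### B. The Discount Function That Is Learned

Let the cues be exogenous. Each period a finite menu is drawn, independently of all else, from a fixed distribution with finite support. An option on a menu is a stream $(m_0,\dots,m_J)$ which adds $m_j$ to utility $j$ periods later. The state lists the cue, the menu, and the options chosen in the last $J$ periods. All rules, including the initial ones, choose on the basis of the cue and the menu. The conceivable rules are all single-cue rules of this kind. After $J$ periods the state is a function of recent cues and menus, so the assumption of Section II holds. Define

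$$(9)\qquad d_y(j)=(P^j)_{yy}.$$

**THEOREM 4:** *In this problem, for every $\beta\in(0,1)$, the agent settles with probability one on a system which, at each cue $y$ and from each menu, picks an option that maximizes $\sum_{j=0}^Jd_y(j)\,m_j$.*

**PROPOSITION 4:** *(a) For all $i$ and $j$, $d_y(i+j)\ge d_y(i)\,d_y(j)$. If there are at least two cues, the inequality is strict for $i=1$ and some $j$ smaller than the number of cues.*

*(b) Let $1=d(0)>d(1)>\dots>d(J)>0$, with $d(j+1)/d(j)$ nondecreasing. Then some irreducible $P$ has a cue $y$ with $d_y(j)=d(j)$ for all $j\le J$.*

Part (a) is present bias: a wait is most costly when it starts today. Exponential discounting at all horizons would require that a cue, once left, never return. But the agent could not learn about a cue that never returned. Part (b) says that every pattern of decreasing impatience over a finite horizon is learned at some cue of some environment.

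Two simple cue processes give familiar forms. If cues are drawn independently, then $d_y(j)=\nu_y$ for all $j\ge1$. This is the quasi-hyperbolic discounting of Edmund S. Phelps and Robert A. Pollak (1968) and David Laibson (1997), with a long-run factor of one. The bias is strongest on the rarest occasions.

Next, let the cue have two coordinates, each on a circle with more than $J+1$ points. Each period the coordinates move independently by $-1$, $0$, or $1$, with probabilities $1/4$, $1/2$, and $1/4$. Then $d_y(j)=\binom{2j}{j}^216^{-j}$ for $j\le J$. The ratio of consecutive terms is $[(2j+1)/(2j+2)]^2$, which lies between $(4j+1)/(4j+5)$ and $(3j+1)/(3j+4)$. Hence
$$\frac1{1+4j}\le d_y(j)\le\frac1{1+3j}.$$
The bounds are hyperbolas of the kind that James E. Mazur (1987) fitted to experimental choices.

The irrelevance of $\beta$ depends on trials being brief. Present bias does not. Suppose cues are drawn independently and the rule for cue $y$ is instead selected to maximize its limit strength,
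$$Z_h(y)=U_y(h)+\frac{\beta}{1-\beta}\sum_k\nu_kU_k(h).$$
An immediate payment then has weight $1+\beta\nu_y/(1-\beta)$, and every later payment has weight $\nu_y/(1-\beta)$. Their ratio $\nu_y/(1-\beta+\beta\nu_y)$ is below one whenever $\nu_y<1$.

### C. The Good State Bias

The identity (1) also settles Conjecture 1 of Lettau and Uhlig, which they established for two states. It concerns their model without invention, in which the strongest applicable rule is used.

**PROPOSITION 5:** *Assume full support. Let rule 1 be optimal and applicable everywhere, and let rule 2 be applicable on a nonempty proper subset $A$ of $S$. Suppose the limit strengths obtained when rule 2 is used on $A$ satisfy $z_2>z_1$. Then*
$$\min_{s\notin A}v^*(s)<\max_{s\in A}v^*(s).$$

## VII. Conclusion

We have let a rule-of-thumb learner invent his own rules and have characterized where this leads. Under full support, and with invention that reaches every cue, he learns the solution of the dynamic program if his cues reveal the value function. Otherwise suitable inferior actions keep him from settling on it. Wherever he does settle, he weights future surprises by the recurrence of the current cue. With rules tied to single exogenous cues, this produced present bias in one application and hand-to-mouth consumption in another.

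The analysis relies on rare ideas, brief trials, and the forgetting of displaced rules. We have not treated several ideas on trial at once, or displaced rules that keep competing. Nor have we shown that narrow invention leads to a stable system in every problem. Where it does not, Theorem 1 describes the systems among which the agent keeps moving.

## APPENDIX

There are finitely many systems and rules. We write $C$ for finite constants that may change from line to line but do not depend on $n$ or on the history. Let $M\ge\max|u|/(1-\beta)$ bound the absolute initial strengths. Updating by (3) and copying a strength both preserve $[-M,M]$. So strengths are bounded, and update $t$ moves them by at most $C\gamma_t$.

The first lemma uses the Poisson equation, as in Michel Métivier and Pierre Priouret (1984).

**LEMMA A1:** *Let $(s_t)$ be a finite Markov chain with matrix $\Pi$ and a unique invariant distribution. Let $x_t$ be determined by the history through date $t$, lie in a bounded set, and satisfy $|x_{t+1}-x_t|\le C\bar\gamma$. On that set, let $F(x,s,s')$ be bounded and Lipschitz in $x$, with stationary mean zero for each $x$. Let $\omega_t\in[0,\bar\gamma]$ be nonrandom weights on a finite interval of dates, with sum $\Omega>0$ and total variation at most $2\bar\gamma$. Then for any initial state and any $\lambda>0$,*
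$$\Pr\Big(\Big|\sum_t\omega_tF(x_t,s_t,s_{t+1})\Big|>\lambda+C\bar\gamma(1+\Omega)\Big)\le2\exp\Big(-\frac{\lambda^2}{C\bar\gamma\Omega}\Big).$$

**PROOF:** Since the invariant distribution is unique, $I-\Pi$ maps onto the functions with stationary mean zero. Applying a fixed linear right inverse gives a function $G(x,s)$, bounded and Lipschitz in $x$, with
$$G(x,s)-\sum_{s'}\Pi_{ss'}G(x,s')=\sum_{s'}\Pi_{ss'}F(x,s,s').$$
Then $\xi_{t+1}=F(x_t,s_t,s_{t+1})+G(x_t,s_{t+1})-G(x_t,s_t)$ is a bounded martingale difference. The sum in the lemma equals
$$\sum_t\omega_t\xi_{t+1}+\sum_t\omega_t[G(x_t,s_t)-G(x_{t+1},s_{t+1})]+\sum_t\omega_t[G(x_{t+1},s_{t+1})-G(x_t,s_{t+1})].$$
In absolute value, the second sum is at most $C\bar\gamma$ by summation by parts, and the third is at most $C\bar\gamma\Omega$. Apply the Azuma–Hoeffding inequality to the first, using $\sum_t\omega_t^2\le\bar\gamma\Omega$. ∎

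Let $\mathcal G_n$ denote the history through date $t_{n-1}+L_{n-1}$. It determines $\sigma_n$.

**LEMMA A2:** *Given $\mathcal G_n$, the strengths on the arrival of idea $n$ are within $C\eta_n$ of $Z_{\sigma_n}$, except with a probability bounded by a summable nonrandom sequence.*

**PROOF:** Write $\sigma=\sigma_n$, $h=h_\sigma$, and $\bar\gamma=\gamma_{t_{n-1}}$. During the quiet spell, let $x_t$ be the vector of strengths less their limit values, and let $x(s)$ be the entry of $x$ for the rule that applies at $s$. Equation (3) reads $x_{t+1}=x_t+\gamma_{t+1}f(x_t,s_t,s_{t+1})$, where
$$x\cdot f(x,s,s')=x(s)\,[\delta^{Z_\sigma}+\beta x(s')-x(s)].$$
By (5) and the Cauchy–Schwarz inequality, the stationary mean of $2x\cdot f$ is at most $-2(1-\beta)E_h[x(s)^2]$. Each domain has positive probability, so this is at most $-\kappa|x|^2$ for a constant $\kappa\in(0,1]$. Let $F$ be $2x\cdot f$ less its stationary mean. Then
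$$|x_{t+1}|^2\le(1-\kappa\gamma_{t+1})|x_t|^2+\gamma_{t+1}F(x_t,s_t,s_{t+1})+C\gamma_{t+1}^2.$$

Iterate over the quiet spell, and put $\omega_t=\gamma_{t+1}\prod_{i=t+2}^{t_n}(1-\kappa\gamma_i)$. These weights sum to at most $1/\kappa$, so
$$|x_{t_n}|^2\le Ce^{-\kappa T_n}+\sum_t\omega_tF(x_t,s_t,s_{t+1})+C\bar\gamma.$$
The weights are the product of a nonincreasing sequence in $[0,\bar\gamma]$ and a nondecreasing sequence in $[0,1]$. Their total variation is therefore at most $2\bar\gamma$. Lemma A1 with $\lambda=\bar\gamma^{1/3}$ gives
$$|x_{t_n}|^2\le Ce^{-\kappa T_n}+C\bar\gamma^{1/3}\le C\eta_n^2,$$
except with probability at most $2\exp(-\bar\gamma^{-1/3}/C)$. Since $t\gamma_t^\alpha\le\sum_i\gamma_i^\alpha$, we have $\bar\gamma\le Cn^{-1/\alpha}$. These probabilities are summable. ∎

**LEMMA A3:** *Condition on $\mathcal G_n$ and on the rule $r$ drawn at $t_n$, and let $p=p(\sigma_n,r)$. If $p\le0$, the probability of adoption is at most $\rho_n$, where $(\rho_n)$ is nonrandom and summable. If $p>0$, it is bounded away from zero for large $n$, and it tends to one uniformly if $b_n\to\infty$.*

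**PROOF:** Let the trial run for all $L_n$ periods, ignoring step 3. This agrees with the actual trial until the latter stops. Put $X_i=\mathbf 1_D(s_{t_n+i})\,\delta^{\tilde Z}_{t_n+i}$, which has stationary mean $p$. Strengths move by at most $C\Gamma_n$ during the trial. So outside the exceptional event of Lemma A2, the lead of $r$ over $\zeta$ after $m$ periods is

$$(A1)\qquad\sum_{i<m}\gamma_{t_n+i+1}(X_i+\theta_i),\qquad|\theta_i|\le C\eta_n.$$

Apply Lemma A1 to $X_i-p$, with $\bar\gamma=\gamma_{t_n}$, $\Omega=\Gamma_n$, and $\lambda$ a large multiple of $(\gamma_{t_n}\Gamma_n\log n)^{1/2}$. For large $n$, both $\lambda$ and $\gamma_{t_n}$ are at most $C\eta_n\Gamma_n$. Except with a further probability $2n^{-2}$, the final lead is thus within $C\eta_n\Gamma_n$ of $p\Gamma_n$. Since $\epsilon_n\to0$ and $\epsilon_n/\eta_n\to\infty$, for large $n$ the test in step 4 is then failed if $p\le0$ and passed if $p>0$. This proves the first claim.

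Now let $p>0$. It remains to consider step 3. Extend the chain under $h'$ indefinitely, and put $H_m=\sum_{i<m}(X_i-p/2)$. For large $n$ we have $\theta_i\ge-p/2$. If $H_m\ge-b_n$ for all $m$, summation by parts with nonincreasing gains shows that (A1) never falls below $-b_n\gamma_{t_n}$. By the law of large numbers, $H_m\to\infty$ almost surely from every initial state. Hence $\inf_mH_m$ is finite and attained. If $b_n\to\infty$, the probability that $\inf_mH_m\ge-b_n$ tends to one.

Finally, suppose the problem has full support. Because the infimum is attained, there are a date $m$ and a state $s^\circ$ such that, with positive probability, the chain is at $s^\circ$ after $m$ periods and $H_i\ge H_m$ for all $i\ge m$. By the Markov property, the chain started at $s^\circ$ has $\inf_mH_m\ge0$ with positive probability. Full support bounds the probability that $s_{t_n}=s^\circ$ away from zero, and the exceptional probabilities above tend to zero. ∎

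**PROOF OF THEOREM 1:** By Lemma A3 and the Borel–Cantelli lemma, with probability one all but finitely many changes of system follow arrows. Let $\mathcal K$ be the set of systems that occur infinitely often. The sequence eventually stays in $\mathcal K$ and keeps visiting each member, so arrows lead from any member to any other.

If an arrow runs from $\sigma$ to $\sigma'$, then $\Pr(\sigma_{n+1}=\sigma'\mid\mathcal G_n)$ is bounded away from zero for large $n$ whenever $\sigma_n=\sigma$. By the conditional Borel–Cantelli lemma, $\sigma\in\mathcal K$ implies $\sigma'\in\mathcal K$ with probability one. So $\mathcal K$ is a sink. Lemma A2 gives the statement about strengths.

For (b), the probability of any later change is at most $\sum_{m\ge n}\rho_m$.

For (c), Lemma A3 shows that $\Pr(\sigma_{n+1}=\sigma'\mid\mathcal G_n)$ approaches, uniformly, the transition probability from $\sigma_n$ to $\sigma'$ of the stated chain. The bounded martingale differences $\mathbf 1\{\sigma_{n+1}=\sigma'\}-\Pr(\sigma_{n+1}=\sigma'\mid\mathcal G_n)$ average to zero almost surely. Every limit point of the frequencies is therefore invariant for that chain. It is supported on $\mathcal K$, where the chain is irreducible, so it is unique. ∎

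Call the restriction of $h_\sigma$ to a single cue a *copy*.

**LEMMA A4:** *Suppose copies are always conceivable, and let $h=h_\sigma$. If no copy is profitable, then $Z_\sigma=Z_h$. From any $\sigma$, arrows lead to a system with decision function $h$ and limit strength $Z_h$. If only single-cue rules are conceivable, every system in a sink has $Z_\sigma=Z_h$.*

**PROOF:** The copy for cue $y$ has profit $E_h[\mathbf 1_y(s)\delta^{Z_\sigma}]$. By (5), these profits sum to zero. If none is positive, all vanish, and these are the equations that define $Z_h$.

A profitable copy is not already in $\sigma$. Adopting it therefore raises the number of rules and leaves $h$ unchanged, which can happen only finitely often. A single-cue rule never lowers the number of rules. If only such rules are conceivable, that number is constant on a sink, and no copy can be profitable there. ∎

**LEMMA A5:** *Assume full support. Let $h=h_\sigma$ and $Z=Z_\sigma$. Suppose $Z$ is constant on $D$ and $E_h[\mathbf 1_D(s)\delta^Z]=0$. Then*
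$$Q_D(s,a)=\sum_{j\ge0}E_{s,a,h}[\mathbf 1_D(s_j)\,\delta^Z_j]$$
*converges, and every rule $r$ with domain $D$ has*

$$(A2)\qquad p(\sigma,r)=\sum_{s\in D}\mu_{h'}(s)\,[Q_D(s,r(s))-Q_D(s,h(s))].$$

**PROOF:** Put $k(s,a)=\mathbf 1_D(s)[u(s,a)+\beta\pi_{s,a}Z-Z(s)]$ and $k_h(s)=k(s,h(s))$. The function $k_h$ has mean zero under $\mu_h$, and $\Pi_h$ is strictly positive. So $W_D=\sum_{j\ge0}\Pi_h^jk_h$ converges geometrically. We have
$$Q_D(s,a)=k(s,a)+\pi_{s,a}W_D,\qquad Q_D(s,h(s))=W_D(s).$$
Since $\tilde Z=Z$, the profit is the mean of $k_{h'}$ under $\mu_{h'}$. Add $\Pi_{h'}W_D-W_D$, which has mean zero under $\mu_{h'}$. The profit is then the mean of $Q_D(s,h'(s))-Q_D(s,h(s))$, and this vanishes off $D$. ∎

**PROOF OF THEOREM 2:** A stable system has $Z_\sigma=Z_h$ by Lemma A4, so Lemma A5 applies with $D$ any cue. Take a rule that departs from $h$ in one state only. Since $\mu_{h'}$ is strictly positive, (A2) gives $Q_D(s,a)\le Q_D(s,h(s))$ for all $s\in D$ and all $a$. This is (7).

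Conversely, if (7) holds, (A2) shows that no single-cue rule is profitable against the system that follows $h$ with one rule per cue. ∎

**PROOF OF PROPOSITION 3:** Let $h=h_\sigma$ and $e=Z_\sigma-v^*$.

(a) Summing (5) over the domains and using (1) gives
$$E_h[\Delta(s,h(s))]+(1-\beta)E_h[e(s)]=0.$$
Both functions are nonnegative and $\mu_h$ is strictly positive, so both vanish everywhere. Now take any rule $r$ with domain $D$. The function $\tilde e=\tilde Z-v^*$ is nonnegative and vanishes off $D$. By (1),
$$p(\sigma,r)\le E_{h'}\big[\mathbf 1_D(s)\big(\beta\tilde e(s')-\tilde e(s)\big)\big]\le-(1-\beta)E_{h'}[\tilde e(s)]\le0.$$

(b) Let $\sigma$ be optimal with $e\ne0$. For each of its domains $D$, take $W_D$ from Lemma A5 and put $\psi_D=\beta e+W_D$. By (1),

$$(A3)\qquad Q_D(s,a)=-\Delta(s,a)-e(s)+\pi_{s,a}\psi_D\quad\text{for }s\in D.$$

Also $(I-\Pi_h)W_D=\mathbf 1_D\cdot(\beta\Pi_he-e)$, so $(I-\Pi_h)\psi_D=-(1-\beta)e$ on $D$. Choose $D$ and $s^\circ\in D$ with $e(s^\circ)\ne0$. Then $\psi_D$ is not constant. As $\pi_{s^\circ,h(s^\circ)}$ is strictly positive, there is a strictly positive distribution $\pi'$ with
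$$\ell=\pi'\psi_D-\pi_{s^\circ,h(s^\circ)}\psi_D>0.$$

Add an action $a'$ which, in every state $s$, has transition distribution $\pi'$ and utility $v^*(s)-\beta\pi'v^*-\ell/2$. Its loss is $\ell/2$ everywhere, so it is inferior. By (A3),
$$Q_D(s^\circ,a')-Q_D(s^\circ,h(s^\circ))=\ell/2>0.$$
By (A2), the rule on $D$ that takes $a'$ at $s^\circ$ and otherwise follows $h$ is profitable. Add one such action for each of the finitely many optimal systems with $e\ne0$. The additions create no new optimal systems. ∎

**PROOF OF THEOREM 3:** (a) Fix an optimal $h^*$. For any system, $e=Z_\sigma-v^*$ is constant on cues. Suppose its minimum is $-m<0$, attained on the cue $y$, and let $r$ be the restriction of $h^*$ to $y$. By (1),
$$p(\sigma,r)=E_{h'}\big[\mathbf 1_y(s)\big(\beta e(s')+m\big)\big]\ge\mu_{h'}(y)(1-\beta)m>0.$$
In particular $r\notin\sigma$. Adopting $r$ raises the number of single-cue restrictions of $h^*$ in the system. Repeating the argument, finitely many arrows lead to a system with $Z_\sigma\ge v^*$. By Proposition 3(a), it is optimal and stable, with $Z_\sigma=v^*$. Every sink therefore consists of one such system, and Theorem 1 applies.

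(b) Add the actions of Proposition 3(b), and let $\sigma$ be optimal. By Lemma A4, arrows lead to a system with the same decision function $h$ and limit strength $Z_h$. Profits there are the same as against the system that follows $h$ with one rule per cue. Since $Z_h$ is constant on cues, $Z_h\ne v^*$. Proposition 3(b) then supplies an arrow to a suboptimal system. So no optimal system is stable, and every sink contains a suboptimal system. Apply Theorem 1. ∎

**PROOF OF PROPOSITION 1:** From any state, each state $(0,y')$ follows with positive probability. The assumption of Section II therefore holds, and $\mu_h(0,y)>0$ for all $h$ and $y$.

*Claim: $h$ is hand-to-mouth if and only if $U_y(h)\ge u(y)$ for all $y$, and then equality holds for all $y$.*

If $h$ is hand-to-mouth, stationary wealth is zero and $U_y(h)=u(y)$. Conversely, suppose $U_y(h)\ge u(y)$ for all $y$. Jensen's inequality gives $E_h[c\mid y]\ge y$. Stationarity gives $E_h[w]\le E_h[a]$, and hence $E_h[c]\le E_h[y]$. So $E_h[c\mid y]=y$ for each $y$, and strict concavity forces $c=y$ almost surely. Since $\mu_h(0,y)>0$, nothing is saved at zero wealth. This proves the claim.

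Fix a sink. By Lemma A4, formula (8) holds throughout it. Call $y$ a *spender* if $h$ saves nothing at any state with income $y$. A spender has $U_y(h)\ge u(y)$, whatever is done at other incomes.

If $h$ is not hand-to-mouth, the claim gives a cue with $U_y(h)<u(y)$. That cue is not a spender, and making it one is profitable. Repeating this step leads along arrows to a hand-to-mouth system, and each step adds a spender.

Now take a system $\sigma$ in the sink with the largest number of spenders. By the previous paragraph it is hand-to-mouth. Suppose a rule for some cue $y$ is profitable and leads to $h'$. Then $U_y(h')>u(y)$, so $h'$ is not hand-to-mouth, and it must save at $(0,y)$.

Apply the repeated step to $h'$. The first cue converted differs from $y$, and it was not a spender under $\sigma$. The cue $y$ must be converted later, because the process ends in a hand-to-mouth system. All other spenders of $\sigma$ remain spenders. We arrive at a system in the sink with more spenders than $\sigma$, a contradiction. So $\sigma$ is stable, the sink is $\{\sigma\}$, and Theorem 1 completes the proof.

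For the statement about interest, start from one spend-everything rule per income and change the rule for $y$. Only cue $y$ saves under $h'$, so
$$E_{h'}[w\mathbf 1_y]\le RP_{yy}\,E_{h'}[a\mathbf 1_y]\le E_{h'}[a\mathbf 1_y].$$
Thus $E_{h'}[c\mid y]\le y$ and $U_y(h')\le u(y)$. By (8), the change is not profitable. ∎

**PROOF OF PROPOSITION 2:** By the preceding proof, arrows for single-cue rules lead from any system to a hand-to-mouth system with $Z_\sigma=Z_h=Z^0$. There the plan has profit $g-(1-\beta)\max_yZ^0(y)>0$. Hence every sink contains both $\{r\}$ and a hand-to-mouth system. These differ, because $g$ exceeds $(1-\beta)\sum_y\nu_yZ^0(y)=\sum_y\nu_yu(y)$. The problem lacks full support, so $b_n\to\infty$ and Theorem 1(c) applies. ∎

**PROOF OF THEOREM 4:** Let $\bar m_k(j)$ be the payment at delay $j$ of the option chosen at cue $k$, averaged over menus. Then
$$\nu_yU_y(h)=\sum_k\sum_{j=0}^J\nu_k(P^j)_{ky}\,\bar m_k(j).$$
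A new rule for $y$ changes only the terms with $k=y$. By Lemma A4 and (8), within a sink it is profitable exactly when it raises $\sum_jd_y(j)\bar m_y(j)$. Each arrow in a sink thus raises the sum of these quantities over cues. So a sink contains no cycle and consists of one stable system. If that system failed to pick a maximizer from some menu at some cue, correcting that choice would be profitable. Apply Theorem 1. ∎

**PROOF OF PROPOSITION 4:** (a) One way to return to $y$ after $i+j$ periods is to be there after $i$ periods. This gives the inequality. With two or more cues, a shortest path that leaves $y$ at once and returns has some length $j+1$ no greater than the number of cues. That path contributes to $d_y(1+j)$ but not to $d_y(1)d_y(j)$.

(b) The argument is that of Theodor Kaluza (1928). Define $f_1,\dots,f_J$ by $d(m)=\sum_{i=1}^mf_i\,d(m-i)$. Then $f_1=d(1)>0$, and for $1\le m<J$,
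$$f_{m+1}\,d(m)=\sum_{i=1}^mf_i\,[d(m+1)d(m-i)-d(m)d(m+1-i)].$$
The brackets are nonnegative by assumption, so all $f_i\ge0$ by induction. Since $d(J)=\sum_if_i\,d(J-i)>d(J)\sum_if_i$, the $f_i$ sum to less than one.

Take cues $0,\dots,J$. From cue $0$, move to $i-1$ with probability $f_i$, and to $J$ with the remaining probability. From any other cue, move down by one. This chain is irreducible, and for $i\le J$ it first returns to $0$ at date $i$ with probability $f_i$. So $d_0$ and $d$ satisfy the same recursion up to $J$. ∎

**PROOF OF PROPOSITION 5:** Let $\sigma$ use rule 2 on $A$ and rule 1 elsewhere. Put $h=h_\sigma$, $e=Z_\sigma-v^*$, and $\phi=\mathbf 1_A-\mu_h(A)$. By (5), $E_h[\phi(s)\delta^{Z_\sigma}]=0$. The loss $\Delta(s,h(s))$ vanishes off $A$, so (1) gives

$$(A4)\qquad E_h[\phi(s)e(s)]-\beta E_h[\phi(s)e(s')]=-E_h[\phi(s)\Delta(s,h(s))]\le0.$$

Suppose the conclusion fails. Since $z_2>z_1$, there is then a number $\tau$ with $e>\tau$ on $A$ and $e<\tau$ off $A$. Hence $E_h[\phi(s)e(s)]=E_h[\phi(s)(e(s)-\tau)]>0$. By stationarity,
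$$E_h[\mathbf 1_A(s)(e(s')-\tau)]\le E_h[\max\{e(s')-\tau,0\}]=E_h[\mathbf 1_A(s)(e(s)-\tau)].$$
It follows that $E_h[\phi(s)e(s')]\le E_h[\phi(s)e(s)]$. The left side of (A4) is therefore at least $(1-\beta)E_h[\phi(s)e(s)]>0$, a contradiction. ∎

## REFERENCES

**Aguiar, Mark and Amador, Manuel.** "Growth in the Shadow of Expropriation." *Quarterly Journal of Economics*, 2011, 126(2), pp. 651–97.

**Baum, Eric B.** "Toward a Model of Intelligence as an Economy of Agents." *Machine Learning*, 1999, 35(2), pp. 155–85.

**Campbell, John Y. and Mankiw, N. Gregory.** "Permanent Income, Current Income, and Consumption." *Journal of Business and Economic Statistics*, 1990, 8(3), pp. 265–79.

**Goemans, Michel; Mirrokni, Vahab and Vetta, Adrian.** "Sink Equilibria and Convergence." *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*, 2005.

**Herrnstein, Richard J. and Prelec, Drazen.** "Melioration: A Theory of Distributed Choice." *Journal of Economic Perspectives*, 1991, 5(3), pp. 137–56.

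**Holland, John H.** "Escaping Brittleness," in R. S. Michalski, J. G. Carbonell, and T. M. Mitchell, eds., *Machine learning: An artificial intelligence approach*, Vol. 2. Los Altos, CA: Morgan Kaufmann, 1986.

**Howard, Ronald A.** *Dynamic programming and Markov processes*. Cambridge, MA: MIT Press, 1960.

**Jehiel, Philippe and Samet, Dov.** "Valuation Equilibrium." *Theoretical Economics*, 2007, 2(2), pp. 163–85.

**Jehiel, Philippe and Satpathy, Aviman.** "Learning to Choose with Categories: Theory and an Application to Algorithmic Prominence." arXiv:2412.09321, version of December 2026.

**Kaluza, Theodor.** "Über die Koeffizienten reziproker Potenzreihen." *Mathematische Zeitschrift*, 1928, 28, pp. 161–70.

**Kaplowitz, Brandon.** "Reinforcement Learning and Consumption-Savings Behavior." arXiv:2510.20748, version of September 2026.

**Laibson, David.** "Golden Eggs and Hyperbolic Discounting." *Quarterly Journal of Economics*, 1997, 112(2), pp. 443–77.

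**Lettau, Martin and Uhlig, Harald.** "Rules of Thumb versus Dynamic Programming." *American Economic Review*, 1999, 89(1), pp. 148–74.

**Li, Lihong; Walsh, Thomas J. and Littman, Michael L.** "Towards a Unified Theory of State Abstraction for MDPs." *Proceedings of the Ninth International Symposium on Artificial Intelligence and Mathematics*, 2006.

**Marden, Jason R.; Young, H. Peyton; Arslan, Gürdal and Shamma, Jeff S.** "Payoff-Based Dynamics for Multiplayer Weakly Acyclic Games." *SIAM Journal on Control and Optimization*, 2009, 48(1), pp. 373–96.

**Marimon, Ramon; McGrattan, Ellen and Sargent, Thomas J.** "Money as a Medium of Exchange in an Economy with Artificially Intelligent Agents." *Journal of Economic Dynamics and Control*, 1990, 14(2), pp. 329–73.

**Mazur, James E.** "An Adjusting Procedure for Studying Delayed Reinforcement," in M. L. Commons, J. E. Mazur, J. A. Nevin, and H. Rachlin, eds., *Quantitative analyses of behavior*, Vol. 5. Hillsdale, NJ: Erlbaum, 1987, pp. 55–73.

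**Métivier, Michel and Priouret, Pierre.** "Applications of a Kushner and Clark Lemma to General Classes of Stochastic Algorithms." *IEEE Transactions on Information Theory*, 1984, IT-30(2), pp. 140–51.

**Perkins, Theodore J.** "Reinforcement Learning for POMDPs Based on Action Values and Stochastic Optimization." *Proceedings of the Eighteenth National Conference on Artificial Intelligence*, 2002.

**Phelps, Edmund S. and Pollak, Robert A.** "On Second-Best National Saving and Game-Equilibrium Growth." *Review of Economic Studies*, 1968, 35(2), pp. 185–99.

**Satpathy, Aviman.** "Coarse Learning in Markov Decision Problems." arXiv:2612.17088, December 2026.

**Strotz, Robert H.** "Myopia and Inconsistency in Dynamic Utility Maximization." *Review of Economic Studies*, 1955, 23(3), pp. 165–80.
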